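# The Quantum Query Complexity of Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted stochastic control problems with state space $[0,1]^n$, control space $[0,1]^m$ ($n,m\ge1$), and Lipschitz costs and transition densities. For discount factor $1-1/H$ and accuracy $\varepsilon$, Chow and Tsitsiklis showed that the deterministic query complexity is of order $(H^2/\varepsilon)^{2n+m}$. We show that the quantum query complexity is $(H/\varepsilon)^{n+m/2}+(H^2/\varepsilon)^{m/2}$. The lower bound holds within a constant factor, for small $\varepsilon$ and Lipschitz constant at least 37. The upper bound holds within a factor $O((H/\varepsilon)^\sigma)$, for every $\sigma>0$. We obtain equally sharp bounds, for every Lipschitz constant, for mixing problems and for subprobability kernels. Only oracle queries are counted.

## 1. Introduction

This paper asks how much information a quantum computer needs in order to solve a stochastic control problem with continuous states and controls. The optimal cost $J^*$ of such a problem is the fixed point of the operator

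$$(TJ)(x)=\min_{u\in U}\Big[g(x,u)+\alpha\int_S J(y)P(y|x,u)\,dy\Big]. \tag{1.1}$$

Here $S=[0,1]^n$, $U=[0,1]^m$, $g$ is the cost per stage, $P$ is the transition density, and $\alpha$ is the discount factor. We write $H=1/(1-\alpha)$.

Chow and Tsitsiklis (1989) determined how many values of Lipschitz data $g,P$ a deterministic algorithm needs to approximate $J^*$ uniformly within $\varepsilon$. They treated three classes of kernels. We determine the quantum exponents for the same three classes, for all $n,m\ge1$. Let

$$b=\frac m2\quad\text{if } m\ge2,\qquad b=\frac{4n+1}{4n+2}\quad\text{if } m=1.$$

| Kernel | Deterministic | Quantum |
|---|---|---|
| Probability, mixing | $(H/\varepsilon)^{2n+m}$ | $(1/\varepsilon)^{n+m/2}+(H/\varepsilon)^{b}$ |
| Probability | $(H^2/\varepsilon)^{2n+m}$ | $(H/\varepsilon)^{n+m/2}+(H^2/\varepsilon)^{m/2}$ |
| Subprobability | $(H^2/\varepsilon)^{2n+m}$ | $(H/\varepsilon)^{n+m/2}+(H^2/\varepsilon)^{b}$ |

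The quantum entries are tight up to an arbitrarily small power of $H/\varepsilon$. Both lower bounds in the second row need a sufficiently large Lipschitz constant.

Rust (1997) showed that randomization can overcome the deterministic bounds when there are finitely many controls. Quantum complexities are known for integration (Novak, 2001) and for parametric integration (Wiegand, 2004), which involve neither a minimization nor a long horizon. Wang *et al.* (2021) and Doriguello (2026) give quantum algorithms for finite Markov decision problems, using a simulator rather than values of a density. Blanchet *et al.* (2025) and Sun *et al.* (2026) estimate nested expectations of fixed depth. We use their idea of placing quantum estimators inside a multilevel sum. None of these works gives matching quantum bounds for (1.1).

Section 2 defines the problems and the model. Section 3 proves the lower bounds, Section 4 proves the upper bounds, and Section 5 discusses the results.

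## 2. Problem Definition

Fix $n,m\ge1$, $K>0$, and $\rho\in(0,1)$. Unmarked norms are maximum norms.

**Assumption 2.1.** The functions $g$ and $P$ are $K$-Lipschitz jointly in their arguments. Moreover, $|g|\le K$, $P\ge0$, and $\int_S P(y|x,u)\,dy\le1$ for all $x,u$.

**Assumption 2.2.** $\int_S P(y|x,u)\,dy=1$ for all $x,u$.

**Assumption 2.3.** $\int_S\min_{x,u}P(y|x,u)\,dy\ge\rho$.

Problem $\mathcal P_{\rm prob}$ imposes Assumptions 2.1 and 2.2. Problem $\mathcal P_{\rm sub}$ imposes Assumptions 2.1 and 2.3. Problem $\mathcal P_{\rm mix}$ imposes all three. In every case $P\le1+K$, the operator $T$ is an $\alpha$-contraction, and $\|J^*\|\le KH$. We set

$$B=1\ \text{ for }\mathcal P_{\rm mix},\qquad B=H\ \text{ for }\mathcal P_{\rm prob}\text{ and }\mathcal P_{\rm sub}.$$

### Model of Computation

We use the usual quantum query model for real functions (Heinrich, 2002). Knowing $\alpha$ and $\varepsilon$, an algorithm selects a finite set of points $(y,x,u)$ and a word length. A query adds the rounded values of $g(x,u)$ and $P(y|x,u)$ to an answer register, and may act on a superposition of points. All other operations are free. With probability at least $2/3$, the algorithm must output a classical description of a piecewise constant $J$ with $\|J-J^*\|\le\varepsilon$.

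Let $\mathbf Q_{\rm mix}$, $\mathbf Q_{\rm prob}$, and $\mathbf Q_{\rm sub}$ be the least worst-case numbers of queries. We compare them with

$$\begin{aligned}
\mathbf R_{\rm mix}&=(1/\varepsilon)^{n+m/2}+(H/\varepsilon)^b,\\
\mathbf R_{\rm prob}&=(H/\varepsilon)^{n+m/2}+(H^2/\varepsilon)^{m/2},\\
\mathbf R_{\rm sub}&=(H/\varepsilon)^{n+m/2}+(H^2/\varepsilon)^b .
\end{aligned}$$

All bounds are uniform over $\alpha\in[1/2,1)$ and $\varepsilon\le\varepsilon_0$. Constants, including $\varepsilon_0>0$, may depend on $n,m,K,\rho$.

## 3. Lower Bounds

We use a special case of the adversary theorem of Ambainis (2002). Let $Z_0,Z_1$ be disjoint nonempty sets of bit strings. Suppose that every string of $Z_0$ has at least $d_0$ neighbors at Hamming distance one in $Z_1$, and every string of $Z_1$ has at least $d_1$ such neighbors in $Z_0$. Then distinguishing the two sets takes $\Omega(\sqrt{d_0d_1})$ quantum queries.

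Following Chow and Tsitsiklis, we hide bits in small pyramids added to the kernel. We place the pyramids so that $J^*$ can be computed exactly, because the effect of a single bit must be visible.

**THEOREM 3.1** (lower bounds). *We have $\mathbf Q_{\rm mix}=\Omega(\mathbf R_{\rm mix})$ and $\mathbf Q_{\rm sub}=\Omega(\mathbf R_{\rm sub})$. If $K\ge37$, then $\mathbf Q_{\rm prob}=\Omega(\mathbf R_{\rm prob})$.*

*Proof.* Let $X=[0,1/8]^n$ and $Y=[1/8,1/4]^n$. For an even integer $q$, cut every side of $X$, $U$, and $Y$ into $q$ equal parts, obtaining cubes $X_i$, $U_a$, and $Y_j$. Let $\chi_C$ be the pyramid of height one over a cube $C$. Put $\kappa=\min\{K,1-\rho\}/34$ and

$$e(y,x,u)=\frac\kappa q\sum_{i,a,j}z_{iaj}\,\chi_{X_i}(x)\chi_{U_a}(u)\chi_{Y_j}(y).$$

Here $|z_{iaj}|\le1$, and every *row sum* $\sum_jz_{iaj}$ is nonnegative. The function $e$ is $34\kappa$-Lipschitz and $|e|\le\kappa$.

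Let $\bar y$ be $y$ with $y_1$ replaced by $1-y_1$, and put $\bar e(y,x,u)=e(\bar y,x,u)$. Let $G(x)=\min\{1,(2-3x_1)_+\}$, except that $G\equiv1$ for $\mathcal P_{\rm sub}$. Let $\pi\equiv1$, except that $\pi(y)=18(1/3-y_1)_+$ for $\mathcal P_{\rm prob}$. We take $g=\kappa G$ and

$$P=\begin{cases}1-e+\bar e&\text{for }\mathcal P_{\rm mix},\\ 1-e&\text{for }\mathcal P_{\rm sub},\\ G(x)\pi(y)+(1-G(x))\pi(\bar y)-e+\bar e&\text{for }\mathcal P_{\rm prob}.\end{cases}$$

The first two kernels are $K$-Lipschitz, are at least $\rho$, and have admissible integrals. The third is 37-Lipschitz and integrates to one. For it we require $z\ge0$, which makes it nonnegative because $\pi\ge1$ on $Y$.

Define $\ell(x)=\max_u\int e(y,x,u)\,dy$ and $L=\int\pi\ell$.

**LEMMA 3.1.** *We have $J^*=c+\Delta(G-\alpha\ell)$. For $\mathcal P_{\rm mix}$, $\Delta=\kappa$ and $c=\alpha\kappa H(1/2-\alpha L)$. For the other two problems, $c=0$ and $\Delta=\kappa/(1-\alpha+\alpha^2L)$.*

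*Proof.* Substitute this function in (1.1). It equals $c+\Delta$ on $Y$ and, when $\bar e$ is present, it equals $c$ on the reflection of $Y$. The perturbation therefore contributes $-\alpha\Delta\int e\,dy$, whose minimum over $u$ is $-\alpha\Delta\ell(x)$. The other terms sum to $\kappa G+\alpha c+\alpha\kappa(1/2-\alpha L)$ for $\mathcal P_{\rm mix}$, and to $[\kappa+\alpha\Delta(1-\alpha L)]G$ otherwise. Both expressions equal $c+\Delta G$. Q.E.D.

It follows that $\Delta\ge\kappa B/2$, and that the value of $J^*$ on $Y$ decreases in $L$ at rate at least $\kappa BH/16$. When $B=H$, these two statements require $L\le1/H$.

Let $s_i=\max_a\sum_jz_{iaj}$. There are constants $c_1,c_2>0$ such that

$$\ell=c_1q^{-n-1}s_i\,\chi_{X_i}\ \text{ on }X_i,\qquad \int\ell=c_2q^{-2n-1}\sum_is_i .$$

We have $L=\int\ell$, except for $\mathcal P_{\rm prob}$, where $\int\ell\le L\le6\int\ell$.

We now choose $z$ in three ways. In each, a query to the instance can be simulated by two bit queries. We write $c_0$ for a sufficiently small constant.

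(i) Let $z_{iaj}=z_{ia}\in\{0,1\}$, with at most one nonzero $z_{ia}$ for each $i$. Let $Z_0$ and $Z_1$ consist of the arrays with $q^n/2$ and $q^n/2+1$ ones. Then $d_0=q^{n+m}/2$ and $d_1>q^n/2$.

Take the largest even $q\le c_0B/\varepsilon$. Since $L=O(1/q)$, the condition on $L$ holds for small $\varepsilon$. The difference between $J^*$ on $Y$ and $J^*$ at the center of $X_i$ is zero if $s_i=0$. Otherwise it is $\alpha\Delta c_1/q>4\varepsilon$. A correct output thus reveals every $s_i$, so $\Omega((B/\varepsilon)^{n+m/2})$ queries are needed.

(ii) Let $z_{iaj}=z_a\in\{0,1\}$. Let $Z_0$ contain the zero string and $Z_1$ the strings with a single one, so that $d_0=q^m$ and $d_1=1$. Then $L$ is $0$ or $\Theta(1/q)$. For the largest even $q\le c_0BH/\varepsilon$, the values on $Y$ differ by more than $2\varepsilon$. This gives $\Omega((BH/\varepsilon)^{m/2})$.

(iii) For $\mathcal P_{\rm mix}$ and $\mathcal P_{\rm sub}$, let $z_{iaj}=\pm1$. Require every row sum to be 0 or 2, with at most one sum equal to 2 for each $i$. Let $Z_0$ and $Z_1$ consist of the arrays with $q^n/2$ and $q^n/2+1$ rows of sum 2. Then $d_0=q^{2n+m}/4$ and $d_1>q^{2n}/4$.

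Take the largest even $q$ with $q^{2n+1}\le c_0BH/\varepsilon$. If $B=H$, then $L=O(q^{-n-1})=O(\sqrt\varepsilon/H)$, as required. The two values of $L$ differ by $2c_2q^{-2n-1}$, so the values on $Y$ differ by more than $2\varepsilon$. This gives $\Omega((BH/\varepsilon)^{(4n+m)/(4n+2)})$.

The three bounds together prove the theorem. Q.E.D.

### Remarks

1. Parts (ii) and (iii) apply even if $J^*$ is requested at only one state of $Y$.
2. Some condition on $K$ is necessary for $\mathcal P_{\rm prob}$. As Chow and Tsitsiklis observed, a small Lipschitz constant forces mixing.

## 4. Upper Bounds

**THEOREM 4.1** (upper bounds). *For each of the three problems and every $\sigma>0$, we have $\mathbf Q=O((H/\varepsilon)^\sigma\,\mathbf R)$, with a constant that also depends on $\sigma$.*

We reduce the infinite horizon to a few problems with a fixed number of stages. One of them must be solved at every state, with relative accuracy $\varepsilon/B$. For the others we need relative accuracy $\varepsilon/(BH)$, but only for an average over states. These two tasks produce the two terms of $\mathbf R$.

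### Conventions and Basic Subroutines

Let $N=H/\varepsilon$. All array sizes, magnitudes, and inverse accuracies are $N^{O(1)}$. Mesh sizes and accuracies are rounded to powers of two. The symbol $\tilde O$ hides powers of $\log N$.

A bound $\lesssim a$ on an error or a cost means that, for every $\sigma>0$, the procedure can be arranged so that this quantity is at most $C_\sigma N^\sigma a$, with $C_\sigma$ known. Such bounds survive any fixed number of compositions. We let $\Lambda$ be the power of two in $[N^\sigma,2N^\sigma)$. A tree with branching $\Lambda$ and $N^{O(1)}$ leaves then has bounded depth.

We use four standard tools. The first two are due to Brassard *et al.* (2002), and the third to Montanaro (2015).

**(T1)** If a procedure outputs $X\in[0,1]$ and $M\ge1$, then $\tilde O(M)$ calls give $\sqrt{EX}$ within $1/M$.

**(T2)** With $\tilde O(\beta^{-1/2})$ calls we either report failure or obtain an output conditioned on a specified event. Failure is not reported if the event has probability at least $\beta$.

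**(T3)** If $EX^2\le s^2$, then $\tilde O(s/\tau)$ calls give $EX$ within $\tau$. No call is needed if $s\le\tau$.

**(T4)** Consider a tree of bounded depth whose level $j$ has $R_j$ nodes, all of the same degree. Suppose that a procedure of cost $c_j$ returns a weight for any node of level $j$. The weight may be random, but it lies in an interval determined by the node. At cost $\tilde O(\sum_j\sqrt{R_j}\,c_j)$ we obtain a number between the least root-to-leaf sum of lower endpoints and the least such sum of upper endpoints.

For depth one, (T4) is minimum finding (Dürr and Høyer, 1996): bisect on a threshold, and use (T2) to look for a weight below it. For greater depth, recurse.

Repetition makes the error probability of each tool smaller than every power of $1/N$, at polylogarithmic cost. Such errors have negligible effect on $N^{O(1)}$ coherent calls, and we ignore them. We also ignore arithmetic rounding, which can be made smaller than any prescribed power of $1/N$.

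### Three Estimation Lemmas

Arrange an array $F$ of $R$ numbers at the leaves of a complete binary tree. A *block* is the set of leaves below a node. Call $F$ *$w$-accessible* if the difference of two entries in any block of size $\ell$ can be estimated with error $\lesssim\delta$ at cost $\lesssim w\sqrt\ell$. For entries of unit cost, a bound like (b) below is due to Dürr *et al.* (2006).

**LEMMA 4.1.** *Let $F$ be $w$-accessible, and let $z_Q$ be the first leaf of block $Q$. The following can be done with error $\lesssim\delta$.*

*(a) For any known array $e$, estimate $\min_Q(F+e)-F(z_Q)$ at cost $\lesssim w\sqrt{|Q|}$.*

*(b) For any partition of the leaves into $M$ classes, estimate all class minima, relative to the first entry, at total cost $\lesssim w\sqrt{MR}$.*

*Proof.* (a) Split $Q$ repeatedly into $\Lambda$ subblocks, possibly fewer at the last step. Give a subblock $Q'$ with parent $Q''$ the weight $F(z_{Q'})-F(z_{Q''})$, and add $e$ at the leaves. In (T4), the level with blocks of size $\ell$ contributes $\lesssim\sqrt{|Q|/\ell}\cdot w\sqrt{\Lambda\ell}$.

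(b) Normalize the first entry to zero. Give each class a threshold $\theta$. Let $e=-\theta$ on unmarked classes, and let $e$ be very large on marked ones. Initially no class is marked.

Traverse the binary tree depth first. On reaching a block $Q$ at depth $j$, estimate and store the difference between $F(z_Q)$ and the first entry of its parent. The stored differences and part (a) give $\min_Q(F+e)$ within some $\tau\lesssim\delta$. Enter $Q$ if the estimate is at most $2j\tau$. Entering a leaf marks its class.

A marked class has minimum at most $\theta+(2\log_2R+1)\tau$. A class that is never marked has minimum at least $\theta-\tau$, since each of its leaves lies in a rejected block.

Every entered block produces a new mark. Indeed, its minimum is at most $(2j+1)\tau$. Unless a mark is made first, the child containing that minimum is also entered, and so on down to a leaf. Hence at most $\min\{M,R/\ell\}\le\sqrt{MR/\ell}$ blocks of size $\ell$ are entered, and the traversal costs $\lesssim w\sqrt{MR}$. Simultaneous bisection on the thresholds needs $O(\log N)$ traversals. Q.E.D.

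The next lemma produces the exponent $(4n+1)/(4n+2)$. It uses minima already found at random states to rule out most controls at a new state. The proof combines random sampling in the manner of Clarkson and Shor (1989) with variable-time search (Ambainis, 2010).

**LEMMA 4.2.** *Let $\phi_1,\dots,\phi_A$ be functions on a cube $X$, let $\phi=\min_a\phi_a$, and let $A,k$ be powers of two. Suppose that, with error $\lesssim\delta$, any $\phi_a(x)-\phi_a(x')$ can be estimated at cost $\lesssim w$ and any $\phi_a(x)$ at cost $\lesssim w\sqrt k$. Then there is a random preprocessing of cost $\lesssim kw\sqrt A$, and a function $r\ge1$ depending on it, such that:*

*(a) The expected average of $r$ over $X$ is at most $1+\ln(k+1)$.*

*(b) Given $x$ and $\lambda\ge1$, a lower bound on $\phi(x)$ can be computed at cost $\lesssim\lambda w\sqrt A$. Its error is $\lesssim\delta$ whenever $r(x)\le\lambda^2$.*

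*Proof.* Draw independent uniform points $x_1,\dots,x_k$. The array $\phi_a(x_i)$, ordered by $a$ and then by $i$, is $w$-accessible. Lemma 4.1(b), together with an estimate of one entry, gives every $\phi(x_i)$ at the stated cost.

Let $D_a=\phi_a-\phi\ge0$. Let $r_a(x)$ be the first $i$ with $D_a(x_i)\le D_a(x)$, or $k+1$ if there is none. For uniform $x$, exchangeability gives $\Pr(r_a(x)>j)\le1/(j+1)$. Thus $r=A^{-1}\sum_ar_a$ satisfies (a).

Fix $x$ and define

$$L_j(a)=\max_{i\le j}\,[\phi_a(x)-\phi_a(x_i)+\phi(x_i)]\quad(j\le k),\qquad L_j(a)=\phi_a(x)\quad(j>k).$$

Always $L_j(a)\le\phi_a(x)$, and $L_j(a)\ge\phi(x)$ once $j\ge r_a(x)$. By (T4) or the hypothesis, $L_j(a)$ can be estimated within some $\tau\lesssim\delta$ at cost $\lesssim w\sqrt j$.

Fix a threshold $\theta$. An index $a$ *passes filter $s$* if the estimate of $L_j(a)$, with $j=\lceil\lambda^2\Lambda^s\rceil$, is at most $\theta+\tau$. This filter costs $c_s\lesssim\lambda w\Lambda^{s/2}$. Let $\beta_s$ be the probability that a uniform index passes filters $1,\dots,s$, with $\beta_0=1$.

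If $\phi(x)\le\theta$, a minimizing index passes every filter. Hence $\beta_s<1/A$ certifies that $\phi(x)>\theta$. In the other direction, suppose that

$$\phi(x)>\theta+2\tau\quad\text{and}\quad r(x)\le\lambda^2. \tag{4.1}$$

Then only indices with $r_a(x)>\lambda^2\Lambda^s$ can pass filter $s$. So $\beta_s\le\Lambda^{-s}$, and $\beta_s=0$ once $\Lambda^s>A$, which takes a bounded number of stages.

We seek a certificate stage by stage. Suppose that $\beta_{s-1}=\Omega(1/A)$ is known within a constant factor, and that we can sample an index conditioned on passing the first $s-1$ filters at cost $T_{s-1}$. Initially $T_0=0$. Apply (T1) to this sampler followed by filter $s$, with $M$ a large multiple of $\sqrt{A\beta_{s-1}}$. Either we certify $\beta_s<1/A$, or we learn $\beta_s=\Omega(1/A)$ within a constant factor. In the second case (T2) supplies the next sampler, with

$$\sqrt{\beta_s}\,T_s=\tilde O\big(\sqrt{\beta_{s-1}}\,T_{s-1}+\sqrt{\beta_{s-1}}\,c_s\big).$$

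The stage itself costs $\sqrt A$ times the right side. Under (4.1), $\sqrt{\beta_{s-1}}\,c_s\lesssim\lambda w\sqrt\Lambda$, so a certificate appears at total cost $\lesssim\lambda w\sqrt A$. We abort if this budget is exceeded. Bisecting on $\theta$ and returning the largest certified threshold, or a trivial bound if there is none, proves (b). Q.E.D.

The third lemma is a one-sided form of the layer method used by Heinrich (2002) and Montanaro (2015).

**LEMMA 4.3.** *Let a procedure output $X\le\beta$, where $\beta\ge0$, and let $M\ge1$. With $\tilde O(M)$ calls we obtain $I\ge EX$ such that, for every random variable $X'\ge X$,*

$$I\le EX'+\tilde O\big(\|X'\|_2/M+\beta/M^2\big).$$

*Proof.* With $\lambda_j(s)=\min\{1,(2^{-j}s-1)_+\}$, we have $s=\sum_{j\in\mathbb Z}2^j(\lambda_j(s)-\lambda_j(-s))$. Up to rounding, only $O(\log N)$ terms matter. Put $a_j^\pm=E\lambda_j(\pm X)$. By (T1) we find

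$$\bar a_j\in\Big[a_j^+,\ \big(\sqrt{a_j^+}+2/M\big)^2\Big],\qquad \underline a_j\in\Big[\big(\sqrt{a_j^-}-2/M\big)_+^2,\ a_j^-\Big],$$

taking $\bar a_j=0$ when $2^j\ge\beta$. Let $I=\sum_j2^j(\bar a_j-\underline a_j)$, so that $I\ge EX$.

The resulting upper bound on $I$ can only grow when $a_j^\pm$ are computed from $X'$ instead. For those values, Chebyshev's inequality gives $2^j\sqrt{a_j^\pm}\le\|X'\|_2$. Expanding the first square and using $(\sqrt a-2/M)_+^2\ge a-4\sqrt a/M$ finishes the proof. Q.E.D.

### A Fixed Number of Stages

Call a function on a unit cube *tame* if it is bounded by a constant $C$ and oscillates by at most $Ch$ on each half-open dyadic cube of side $h$. Let $f(y,x,u)$ and $p(y,x,u)$ be tame functions whose values cost $O(1)$ queries. Define

$$V_0=0,\qquad F_t(x,u)=\int_S\big[f+p\,V_t(y)\big]\,dy,\qquad V_{t+1}(x)=\min_uF_t(x,u). \tag{4.2}$$

In this subsection $t$ is fixed and constants may depend on it. Thus $F_t$ and $V_t$ are tame. Replacing $f,p$ by rounded step functions on a very fine dyadic grid preserves tameness and changes $V_t$ negligibly. We may therefore treat their values, and uniform sampling, as exact.

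**LEMMA 4.4.** *At cost $\lesssim\delta^{-(n+m/2)}$ we can compute a function $W$, constant on dyadic cubes of side $\delta$, with $\|W-V_t\|\lesssim\delta$. For this it suffices that $f,p$ be tame in $(x,u)$, uniformly in $y$.*

*Proof.* Suppose $W$ is known for $V_t$, and truncate it to the known bound on $V_t$. Then $F=\int(f+pW)\,dy$ is tame and $\|F-F_t\|\lesssim\delta$.

Order the $\delta$-grid of $S\times U$ by interleaving binary digits. A block of size $\ell$ lies in a dyadic cube of side $h\le2\delta\ell^{1/(n+m)}$. A difference of two values of $F$ in this cube has an integrand of size $O(h)$. By (T3) it costs $\lesssim h/\delta\le2\sqrt\ell$, so the array is 1-accessible. One value costs $\lesssim1/\delta$. Lemma 4.1(b), with one class for each grid state, approximates $V_{t+1}$ at cost $\lesssim\sqrt{\delta^{-n}\delta^{-n-m}}$. Q.E.D.

**LEMMA 4.5.** *For known $\psi$ with $|\psi|\le1$, we can estimate $\int\psi V_t$ with error $\lesssim\eta$ at cost $\lesssim\eta^{-b}$.*

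*Proof.* We start with a multilevel estimate. Suppose that a known $W$ satisfies $\|W-V_t\|\lesssim\theta_0$. Suppose also that, for each dyadic $\theta\in[\eta,\theta_0]$, a procedure of cost $\lesssim c(\theta)$, where $c(\theta)\ge1$ is nonincreasing, returns $Y_\theta(y)$ with

$$\int E|Y_\theta(y)-V_t(y)|^2\,dy\lesssim\theta^2. \tag{4.3}$$

Let $\psi=O(h)$, with $h\le1$, be any function whose values cost $O(1)$ queries, and let $\delta\ge\eta$. Then $\int\psi(V_t-W)$ can be estimated with error $\lesssim\delta$ at cost

$$\lesssim\max_{\delta/h\le\theta\le\theta_0}h\theta\,c(\theta)/\delta. \tag{4.4}$$

To see this, put $Y_{2\theta_0}=W$ and apply (T3) to each $\psi(Y_\theta-Y_{2\theta})$, whose second moment is $\lesssim h^2\theta^2$. Stopping at $\theta=\delta/h$ leaves a bias $\lesssim\delta$. If the range of $\theta$ is empty, return zero at no cost.

We now establish (4.3) by induction on $t$.

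*Case $m\ge2$.* Take $W=0$, $\theta_0=1$, and $c(\theta)=\theta^{-m/2}$. By (T3) and (4.4), a difference of values of $F_t(x,\cdot)$ in a cube of side $h\ge\delta$ costs $\lesssim(h/\delta)^{m/2}$, and one value costs $\lesssim\delta^{-m/2}$. The values on the $\delta$-grid of $U$ are thus 1-accessible. Lemma 4.1(a) gives $V_{t+1}(x)$ at cost $\lesssim\delta^{-m/2}$. This completes the induction, and (4.4) with $h=1$ proves the lemma.

*Case $m=1$.* We may assume $\eta=\omega^{2n+1}$ with $\omega$ dyadic, so that the budget is $\eta^{-b}=\omega^{-2n-1/2}$. We show that, after preprocessing within this budget, (4.3) holds with

$$\theta_0=\omega,\qquad c(\theta)=\sqrt\omega/\theta.$$

Lemma 4.4 supplies $W$ at every stage. The final integral then costs $\lesssim\sqrt\omega/\eta=\eta^{-b}$.

For the induction step, write $F_t=F'+F''$, where $F'=\int(f+pW)\,dy$ and $F''=\int p(V_t-W)\,dy$. For error $\lesssim\delta$, with $\eta\le\delta\le\omega$, the costs are as follows.

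| | Difference in a cube of side $h$ | One value |
|---|---|---|
| $F'$ | $h/\delta$ | $\delta^{-n/(n+1)}$ |
| $F''$ | $h\sqrt\omega/\delta$ | $\sqrt\omega/\delta$ |

The second row is (4.4), and the first difference bound is (T3). For one value of $F'$ we use the method of Novak (2001). The integrand oscillates by $\lesssim h'$ on dyadic $y$-cubes of side $h'$. Subtract a step function obtained with $O(h'^{-n})$ queries, apply (T3) to the remainder, and take $h'\approx\delta^{1/(n+1)}$.

Suppose first that $\delta\le\omega^{n+1}$. Then $\delta^{-n/(n+1)}\le\omega/\delta$. A difference of $F_t(x,\cdot)$ over an interval of length $h=\ell\delta$ therefore costs

$$\lesssim\frac{\min\{h,\omega\}+h\sqrt\omega}{\delta}\le\frac{2\sqrt{h\omega}}\delta=2\sqrt{\omega/\delta}\,\sqrt\ell .$$

Lemma 4.1(a) gives $V_{t+1}(x)$ at cost $\lesssim\sqrt\omega/\delta$, as required.

Now let $\omega^{n+1}<\delta\le\omega$. Tabulate $F''$ at one point of every dyadic cube of side $\omega$ in $S\times U$, by adding differences from coarse to fine. This costs

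$$\lesssim\sum_{h\ge\omega}h^{-n-1}\cdot h\sqrt\omega/\delta\lesssim\omega^{-2n-1/2}.$$

Put $w=\omega/\delta$, $k=\delta/\omega^{n+1}$, and $A=1/\omega$. With the table, a value of $F''$ costs $\lesssim w$. A value of $F'$ costs $\lesssim\delta^{-n/(n+1)}=wk^{1/(n+1)}\le w\sqrt k$.

Fix a dyadic cube $X\subset S$ of side $\omega$. Divide $U$ into $A$ equal intervals $U_a$ with left endpoints $u_a$, and let $\phi_a(x)=\min_{u\in U_a}F_t(x,u)$. The $\delta$-grid of $U_a$ has $w$ points, and a difference in a block of size $\ell$ costs $\lesssim\ell\le\sqrt{w\ell}$. By Lemma 4.1(a), $\phi_a(x)-F_t(x,u_a)$ costs $\lesssim w$. So does $F_t(x,u_a)-F_t(x',u_a)$ for $x,x'\in X$. Hence Lemma 4.2 applies. Its preprocessing, over all cubes $X$, costs

$$\lesssim\omega^{-n}kw\sqrt A=\omega^{-2n-1/2}.$$

Do this for every dyadic $\delta$ in the present range, and let $r_\delta$ be the resulting function on $S$. By Markov's inequality, with probability at least $9/10$ we have $\int\sum_\delta r_\delta=\tilde O(1)$ at all stages.

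For $\theta\in(\omega^{n+1},\omega]$, compute the lower bound of Lemma 4.2 for every dyadic $\delta\in[\theta,\omega]$, using $\lambda=\delta/\theta$. Each costs $\lesssim\sqrt\omega/\theta$. Lemma 4.4 gives one more lower bound on $V_{t+1}(x)$, with error $\lesssim\omega$. Let $Y_\theta(x)$ be the largest of these bounds.

Its error is $\lesssim\delta(x)$, where $\delta(x)$ is the least $\delta\ge\theta$ with $r_\delta(x)\le(\delta/\theta)^2$, or $\omega$ if there is none. Either $\delta(x)=\theta$ or this inequality fails at $\delta(x)/2$. In both cases

$$\delta(x)^2\le4\theta^2\sum_\delta r_\delta(x).$$

This proves (4.3) for $V_{t+1}$. Taking the median of independent runs of the whole computation makes the failure probability negligible. Q.E.D.

For $\mathcal P_{\rm prob}$ with $m=1$, we use an estimate that is sensitive to variance. Suppose that

$$f=f_0(x,u)+p_0(y,x,u)\,z(y),$$

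where $Hf_0$, $p_0$, and $p$ are tame, $p_0,p\ge0$, and $z$ is known and bounded by a constant. Values of $f_0$ and $p_0$ cost $O(1)$ queries, and $z$ need not be tame.

For a measurable policy $\mu:S\to U$, define $V_t^\mu$ by (4.2) with $u=\mu(x)$. With the same choice of $u$, define

$$\Sigma_0^2=1/H,\qquad \Sigma_{t+1}^2(x)=1/H+\int\big[p_0z^2+p\,\Sigma_t^2\big]\,dy .$$

The Cauchy–Schwarz inequality gives $|V_t^\mu|=O(\Sigma_t)$.

**LEMMA 4.6.** *Let $m=1$, let $\tau\le H^{-1/2}$, and let $\psi$ be known with $0\le\psi\le1$. At cost $\lesssim H^{n+1/2}+1/\tau$, and without knowing $\mu$, we can compute $I$ such that*

$$I\ge\int\psi V_t,\qquad I-\int\psi V_t^\mu\lesssim\tau\Big(\frac1H+\int\psi\Sigma_t^2\Big)^{1/2}. \tag{4.5}$$

*Proof.* By Lemma 4.4 we first compute, for each stage, a bounded function $Z_0\ge V_t$ with $Z_0-V_t\lesssim1/H$. We prove by induction that, for dyadic $\theta\in[\tau,H^{-1/2}]$, a procedure of cost $\lesssim1/\theta$ returns $Y_\theta(x)$ with

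$$Y_\theta\ge V_t,\qquad Y_\theta-V_t^\mu\lesssim\theta\Sigma_t. \tag{4.6}$$

*Integration.* Assume (4.6). Let $\delta\in[\tau,H^{-1/2}]$ and $\delta^2\le h\le1$. Let $0\le\psi\le Ch$ be a function whose values cost $O(1)$ queries. We obtain (4.5), with $\delta$ in place of $\tau$, at cost $\lesssim\sqrt h/\delta$.

Put $\theta_0=H^{-1/2}$, and let $\theta_1>\dots>\theta_s$ be the dyadic numbers in $[\delta/\sqrt h,\theta_0]$, with $s=0$ if there are none. Define

$$Z_j=\min\{Z_{j-1},Y_{\theta_j}\},\qquad Z_j'=\max\{Z_j,V_t^\mu\}.$$

Then $0\le Z'_j-V_t^\mu\lesssim\theta_j\Sigma_t$ and $Z_j-Z_{j-1}\le Z_j'-Z_{j-1}'\le0$. Write $\Gamma^2=\int\psi\Sigma_t^2$, and apply Lemma 4.3 to the following variables, with $y$ uniform.

- For $X=\psi Z_0$, take $X'=\psi Z'_0$, $\beta=O(h)$, and $M=\sqrt h/\delta$. Here $\|X'\|_2\lesssim\sqrt h\,\Gamma$.
- For $X=\psi(Z_j-Z_{j-1})$, take $X'=\psi(Z'_j-Z'_{j-1})$, $\beta=0$, and $M=\theta_j\sqrt h/\delta$. Here $\|X'\|_2\lesssim\theta_j\sqrt h\,\Gamma$.

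Each application costs $\lesssim\sqrt h/\delta$. The sum $I$ of the results is at least $E[\psi Z_s]\ge\int\psi V_t$, and it exceeds $E[\psi Z_s']$ by $\lesssim\delta\Gamma+\delta^2$. Finally,

$$E[\psi Z_s']-\int\psi V_t^\mu\lesssim\theta_s\sqrt h\,\Gamma\le2\delta\Gamma,$$

and $\delta^2\le\delta H^{-1/2}$. This proves the claim. Lemma 4.3 with $X=X'=\psi z$ treats $\int\psi z$ in the same way, with $z^2$ in place of $\Sigma_t^2$.

*Minimization.* Fix $x$. Divide $U$ repeatedly into $\Lambda$ intervals, possibly fewer at the last step, down to length $\delta^2$. Choose a point $u_Q$ in each interval $Q$. With $C$ the tameness constant, put

$$\underline p_Q(y)=\max_{Q'\supseteq Q}\big(p(y,x,u_{Q'})-C|Q'|\big)_+,$$

where $Q'$ runs over nodes of the tree. For $u\in Q$ we have $0\le p(y,x,u)-\underline p_Q(y)\le2C|Q|$. Let $\psi_Q$ be the increment of $\underline p_Q$ over its parent, with $\psi_U=\underline p_U$. Then $0\le\psi_Q\le p(\cdot,x,u)$ for $u\in Q$, and $\psi_Q=O(\min\{1,\Lambda|Q|\})$.

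Give $Q$ as weight the upper estimate of $\int\psi_QV_t$ just constructed, plus the analogous estimate built from $p_0$ and $z$. At a leaf, add $f_0(x,u_Q)+C'\delta^2$. For a large enough constant $C'$, every path sum is at least $V_{t+1}(x)$. The path to $\mu(x)$ has a sum exceeding $V^\mu_{t+1}(x)$ by $\lesssim\delta\Sigma_{t+1}(x)$.

In (T4), the level with intervals of length $h$ costs $\lesssim h^{-1/2}\sqrt{\Lambda h}/\delta$. This proves (4.6) at stage $t+1$. The integration step with $h=1$ then gives the lemma. Q.E.D.

### The Infinite Horizon

Value iteration would need about $H$ rounds. We instead use the balanced-point method of Chen *et al.* (2024), in a form that tolerates errors. Choosing the balanced point by minimization also appears in Fearnley (2026).

**LEMMA 4.7.** *Let $0<\zeta\le\varepsilon\le\bar H$. Let $\mathcal B^*=\prod_i[a_i^-,a_i^+]\subset[-\bar H,\bar H]^d$ be an unknown box with sides at most $2\varepsilon$. Suppose that, for any $v\in[-2\bar H,2\bar H]^d$ and any $i$, a test returns a sign which is*

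- *negative whenever $v_i-a_i^+\ge\operatorname{dist}(v,\mathcal B^*)-\zeta$;*
- *positive whenever $a_i^--v_i\ge\operatorname{dist}(v,\mathcal B^*)-\zeta$.*

*Then $O(d^2\log(2\bar H/\zeta))$ tests find a point within $7\varepsilon$ of every point of $\mathcal B^*$.*

*Proof.* The candidates are the boxes $\mathcal B=\prod[c_i^-,c_i^+]\subset[-2\bar H,2\bar H]^d$ with sides at most $3\varepsilon$. We regard them as points of $\mathbb R^{2d}$.

In each round we test all coordinates at some $v$. A candidate not containing $v$ is discarded if its distance from $v$ equals $v_i-c_i^+$ for some $i$ with positive sign, or $c_i^--v_i$ for some $i$ with negative sign. Call a box *good* if it arises from $\mathcal B^*$ by moving each face outward by at most $\zeta/2$. Good boxes are never discarded. They form a cube in $\mathbb R^{2d}$ of volume $\nu=(\zeta/2)^{2d}$.

Let $\Psi$ be the volume of the set of ordered pairs of disjoint surviving boxes. While $\Psi\ge\nu^2$, let $\mathcal B$ be the first member of a uniformly random such pair. Choose $v$ to minimize $E\operatorname{dist}(v,\mathcal B)$ over $\mathbb R^d$. A minimizer exists in $[-2\bar H,2\bar H]^d$.

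Since $\mathcal B$ has a density, this function is differentiable, and its gradient vanishes at $v$. Thus, for every $i$,

$$\Pr\big(\operatorname{dist}(v,\mathcal B)=v_i-c_i^+>0\big)=\Pr\big(\operatorname{dist}(v,\mathcal B)=c_i^--v_i>0\big).$$

Whatever the signs, $\mathcal B$ is discarded with probability $\frac12\Pr(v\notin\mathcal B)$. This is at least $1/4$, because $v$ misses at least one member of each pair. Hence each round multiplies $\Psi$ by at most $3/4$, and $\Psi<\nu^2$ after $O(d\log(2\bar H/\zeta))$ rounds.

Now take any cube of side $\zeta/2$ in $\mathbb R^{2d}$ that consists of survivors. Since $\Psi<\nu^2$, one of its boxes meets a good box. Any point of any of its boxes is therefore within $\zeta/2+6\varepsilon$ of every point of $\mathcal B^*$. Q.E.D.

*Proof of Theorem 4.1.* We split the kernel in the manner of Nummelin (1978). Let $h_0\le1$ be the largest dyadic number with $4Kh_0\le N^{-\sigma}$. Partition $S$ into $d=O(N^{n\sigma})$ cubes $S_j$ of side $h_0$, with centers $y_j$. Define

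$$P_0(y|x,u)=\big(P(y_j|x,u)-Kh_0\big)_+\quad(y\in S_j),\qquad P_1=P-P_0.$$

Then $0\le P_1\le N^{-\sigma}/2$. Both kernels are tame, uniformly in $h_0$.

Identify $v\in\mathbb R^d$ with a step function. Let $J_v$ be the unique bounded solution of

$$J_v(x)=\min_u\Big[g+\alpha\int P_0\,v\,dy+\alpha\int P_1J_v\,dy\Big], \tag{4.7}$$

and let $\Phi_i(v)$ be its average over $S_i$. If $v^*$ lists the averages of $J^*$, then $J_{v^*}=J^*$ and $\Phi(v^*)=v^*$. Moreover, $\|J_v-J_{v'}\|\le\alpha\max\{\|v-v'\|,\|J_v-J_{v'}\|\}$, and so

$$\|J_v-J_{v'}\|\le\alpha\|v-v'\|. \tag{4.8}$$

Let $c$ be a constant, with $c=0$ for $\mathcal P_{\rm sub}$. Then $V=(J_v-c)/B$ is the fixed point of the recursion (4.2) with

$$f=\big[g-(1-\alpha)c+\alpha P_0\,(v-c)\big]/B,\qquad p=\alpha P_1. \tag{4.9}$$

Whenever $f=O(1)$, the fixed number $t=\lceil4/\sigma\rceil$ of stages gives $\|V-V_t\|=O(N^{-4})$. This error is negligible in all that follows.

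For $\mathcal P_{\rm mix}$, the oscillation of $J^*$ satisfies $\operatorname{osc}J^*\le2K+(1-\rho)\operatorname{osc}J^*$, so it is at most $2K/\rho$. In the other problems $\|J^*\|\le KH$. In all cases (1.1) shows that $J^*$ is $K'B$-Lipschitz, for a known constant $K'$.

Let $\mathcal Rv$ have components $\min_j(v_j+K'B\|y_i-y_j\|)$, truncated to $[-KH,KH]$. The map $\mathcal R$ is nonexpansive and fixes $v^*$. With $\mathcal Rv$ in place of $v$, the function $f$ in (4.9) is tame, provided that we take $c=(\mathcal Rv)_1$ for $\mathcal P_{\rm mix}$ and $c=0$ otherwise.

Suppose we find $v$ with $\|v-v^*\|\le7\varepsilon$. Lemma 4.4 gives $J_{\mathcal Rv}$ within $\varepsilon$ at cost $\lesssim(B/\varepsilon)^{n+m/2}$. By (4.8), this approximates $J^*$ within $8\varepsilon$. It remains to supply the tests of Lemma 4.7, with $\bar H=(K+1)H$, for a box containing $v^*$.

*The general test.* Take $a_i^\pm=v_i^*\pm\varepsilon$ and $\zeta=\varepsilon/(2H)$. By Lemma 4.5, we can estimate $\Phi_i(\mathcal Rv)-v_i$ within $\varepsilon/(4H)$ at cost $\lesssim(dBH/\varepsilon)^b$. Return the sign of the estimate.

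Write $D=\operatorname{dist}(v,\mathcal B^*)$. If $v_i-a_i^+\ge D-\zeta$, then (4.8) gives

$$\Phi_i(\mathcal Rv)\le v_i^*+\alpha(D+\varepsilon)\le v_i+\zeta-\varepsilon/H .$$

So the sign is negative. The other case is symmetric. This test suffices except for $\mathcal P_{\rm prob}$ with $m=1$.

*The test for $\mathcal P_{\rm prob}$ with $m=1$.* Here we adapt the total variance argument of Azar *et al.* (2013). Let $\mu$ be a measurable policy attaining the minimum in Bellman's equation. Fix $u=\mu(x)$ in (4.7). The average of the solution over $S_i$ is then an affine function $\gamma_i+\sum_jp_{ij}v_j$. Since $\int P=1$ and $\int P_1\le1/2$,

$$p_{ij}\ge0,\qquad|\gamma_i|\le2K,\qquad p_{i0}:=1-\sum_{j=1}^dp_{ij}\ge\frac1H,\qquad v_i^*=\gamma_i+\sum_{j=1}^dp_{ij}v_j^* .$$

All sums over $j$ below run from 1 to $d$. Put

$$E_i(v)=\sum_jp_{ij}(v_j-v_i)^2,\qquad\xi=\frac{\varepsilon}{20\bar H^2},\qquad\zeta=\xi H .$$

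Use (4.9) with $c=v_i$, so that $p_0=\alpha P_0$ and $z=(v-v_i)/H$. The average of $\Sigma_t^2$ over $S_i$ is at most $2/H+E_i(v)/H^2$. Apply Lemma 4.6 with $\psi$ the indicator of $S_i$, multiply the result by $dH$, and add $v_i$. The excess in (4.5) becomes

$$\lesssim d\tau\sqrt{H+E_i(v)}\le d\tau\,(H+E_i(v))/\sqrt H .$$

Hence, at cost $\lesssim H^{n+1/2}+dH^{3/2}/\varepsilon\le2d(H/\varepsilon)^{n+1/2}$, we obtain $\hat\Phi_i$ with

$$\Phi_i(v)\le\hat\Phi_i\le\gamma_i+\sum_jp_{ij}v_j+\xi\big(H+E_i(v)\big). \tag{4.10}$$

Return the sign of $\hat\Phi_i-v_i$. We use the box with faces

$$a_j^-=v_j^*-\varepsilon,\qquad a_j^+=v_j^*+\varepsilon-4\xi(v_j^*)^2 .$$

It contains $v^*$ and lies within distance $\varepsilon$ of it. If $a_i^--v_i\ge D-\zeta$, then $\hat\Phi_i\ge v_i^*-\alpha(D+\varepsilon)>v_i$, so the sign is positive.

Suppose instead that $v_i-a_i^+\ge D-\zeta$. Then $v_i\ge a_i^+-\zeta$ and $v_j-v_i\le a_j^+-a_i^++\zeta$ for every $j$. The function $\varphi(s)=s+\xi s^2$ has slope between 0 and 2 on $[-5\bar H,5\bar H]$. Therefore (4.10) gives

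$$\begin{aligned}\hat\Phi_i-v_i&\le\gamma_i+\sum_jp_{ij}\varphi(v_j-v_i)-p_{i0}v_i+\xi H\\
&\le\gamma_i+\sum_jp_{ij}a_j^+-a_i^++\xi E_i(a^+)+4\xi H\\
&=-p_{i0}\varepsilon-4\xi\Big[\sum_jp_{ij}(v_j^*)^2-(v_i^*)^2\Big]+\xi E_i(a^+)+4\xi H .\end{aligned}$$

The bracket equals $E_i(v^*)-2\gamma_iv_i^*+p_{i0}(v_i^*)^2$, which is at least $E_i(v^*)-4K^2H$. Also $|a_j^+-a_i^+|\le2|v_j^*-v_i^*|$, so $E_i(a^+)\le4E_i(v^*)$. Consequently

$$\hat\Phi_i-v_i\le-\varepsilon/H+(16K^2+4)\xi H<0,$$

and the test is valid.

In either case Lemma 4.7 uses $O(d^2\log N)$ tests. The total number of queries is $N^{O(\sigma)}\mathbf R$, up to a constant depending on $\sigma$. Rescaling $\sigma$ and replacing $\varepsilon$ by $\varepsilon/8$ completes the proof. Q.E.D.

## 5. Discussion

Theorems 3.1 and 4.1 determine the exponents of $H$ and $1/\varepsilon$ jointly. For fixed $\alpha$, the deterministic exponent $2n+m$ is exactly halved. The dependence on the horizon changes more. For $\mathcal P_{\rm mix}$ with $m\ge2$ and fixed small $\varepsilon$, it falls from $H^{2n+m}$ to $H^{m/2+o(1)}$, an exponent that does not involve the state dimension. These comparisons are with deterministic algorithms, and we have not separated the part of the gain that classical sampling could provide.

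The problems $\mathcal P_{\rm prob}$ and $\mathcal P_{\rm sub}$ have the same deterministic complexity, but their quantum complexities can differ. For $n=m=1$, $K\ge37$, and fixed small $\varepsilon$, they are $H^{3/2+o(1)}$ and $H^{5/3+o(1)}$. A small termination probability can be hidden among cancelling perturbations, as in part (iii) of the proof of Theorem 3.1. A small probability of entering another region is the integral of a nonnegative function, and Lemma 4.6 exploits this.

Several questions remain open. We have not removed the factor $(H/\varepsilon)^\sigma$. We have not bounded the number of gates or classical operations, and the computation in Lemma 4.7 is expensive as described. The Fredholm case $m=0$ and data of higher smoothness are also outside our theorems.
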